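# A SHORT PROOF OF THE LINEAR CONVERGENCE OF THE POLAK–HE PHASE I – PHASE II METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak and He showed that their unified phase I - phase II method of feasible directions converges linearly on semi-infinite problems which have a strictly feasible point and whose functions are uniformly strongly convex, with uniformly Lipschitz gradients. We give a short proof of this theorem, with the original rate constants and the original steering threshold for reaching feasibility in finitely many steps. The proof compares each step with one explicit trial point, and makes no use of the dual of the search direction problem. Under the same assumptions, it also shows that the constraint violation contracts by a fixed factor from the first iteration on.

## KEY WORDS

semi-infinite optimization, method of feasible directions, method of centers, linear convergence, steering.

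## 1. INTRODUCTION

Phase I - phase II methods of feasible directions address the problem

$$\mathbf P:\quad \min\{\,\psi^0(x)\mid \psi^j(x)\le 0,\ j=1,\dots,m\,\} \tag{1.1}$$

from a starting point which need not be feasible. Linear rates for the underlying methods of centers go back to [Pir.1, Cha.1], and combined phase I - phase II methods to [Pol.1]. In [Pol.3, Pol.4], Polak and He treated the case where the $\psi^j$ are max functions, using the same direction and step size rules at all points. Their method is presented again in [Pol.5]. A related method with a linear rate appears in [Wie.1], and a recent infeasible-start method for nonconvex problems in [Li.1].

The main result of [Pol.3] is its Theorem 4.1. Under uniform strong convexity, smoothness and strict feasibility assumptions, it gives convergence to the solution, local Q-linear rates for the cost and the constraint violation, and a steering threshold which guarantees feasibility. Theorem 4.2 there adds an R-linear rate for the iterates. The proof passes to the dual of the search direction problem, and uses upper semi-continuity of the dual solutions to place them near the optimal multipliers. This works only near the solution. Convergence must therefore be obtained beforehand from a theorem on accumulation points, which relies on continuity results from [Pol.2]. The R-linear rate then takes a further induction.

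In this paper we replace all of these steps by one global inequality, Lemma 4.2. Take the current iterate or the solution, whichever has the lower cost, and move it toward a suitable strictly feasible point. The algorithm achieves a fixed fraction of the progress made by this trial point. The Q-linear rates and the steering threshold can then be read off, and one scalar recursion gives both convergence and the R-linear rate. The only outside results needed are the elementary rules for subdifferentials, which serve to identify the rate constant.

Several ingredients are not new. The step size estimate, the growth inequality (4.5) and the rescaling in (4.10) are in [Pol.3], the last in dual form. Its primal form is familiar from the analysis of the gradient mapping in [Nes.1, Section 2.3]. Moving toward a strictly feasible point is the device behind the error bound in [Rob.1], and behind Renegar's radial projection, described in [Ara.1, Section 3.2]. The closest relatives of Lemma 4.2 are the slope estimates for the value function in level-set methods, see [Lin.1] and [Lin.2, Lemma 6]. What we add is an estimate which covers feasible and infeasible iterates together, for every steering parameter, with the constant of Polak and He. We know of no earlier proof of their theorem along these lines, although our detailed comparison is with the text of [Pol.3] only.

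Theorems 3.1, 4.1 and 4.2 below carry the same numbers as in [Pol.3]. The first needs no convexity. It is reproved for completeness and is not used for the other two.

## 2. PRELIMINARY RESULTS

Let $\mathbf m \triangleq\{1,\dots,m\}$ and $\mathbf M\triangleq\{0,\dots,m\}$. The functions in (1.1) are

$$\psi^j(x)=\max_{y\in \mathbf Y_j}\phi^j(x,y),\qquad x\in\mathbb R^n,\ j\in\mathbf M. \tag{2.1}$$

Throughout, the $\mathbf Y_j$ are compact intervals, and $\phi^j$ and $\nabla_x\phi^j$ are Lipschitz continuous on bounded sets. We write $\psi\triangleq\max_{j\in\mathbf m}\psi^j$ and $f_+\triangleq\max\{0,f\}$. The closed ball with center $x$ and radius $\rho$ is denoted by $B(x,\rho)$.

Fix a *steering parameter* $\gamma>0$. Progress from a point $z$ is measured by

$$F_z(x)\triangleq\max\{\,\psi^0(x)-\psi^0(z)-\gamma\psi_+(z),\ \ \psi(x)-\psi_+(z)\,\}. \tag{2.2}$$

Put $s^0(z)\triangleq\psi^0(z)+\gamma\psi_+(z)$ and $s^j(z)\triangleq\psi_+(z)$ for $j\in\mathbf m$. Then $F_z(x)$ is the maximum of $\phi^j(x,y)-s^j(z)$ over all $j$ and $y$. Linearizing each of these terms at $z$ gives the convex function

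$$H_z(h)\triangleq\max_{j\in\mathbf M}\ \max_{y\in\mathbf Y_j}\{\,\phi^j(z,y)-s^j(z)+\langle\nabla_x\phi^j(z,y),h\rangle\,\}. \tag{2.3}$$

The *optimality function* is

$$\theta(z)\triangleq\min_{h\in\mathbb R^n}\{\,H_z(h)+\tfrac12\|h\|^2\,\}, \tag{2.4}$$

and the *search direction* $h(z)$ is the unique minimizer in (2.4). Since $H_z(0)=F_z(z)=0$, we have $\theta(z)\le0$ and, by convexity,

$$H_z(th)\le tH_z(h),\qquad t\in[0,1]. \tag{2.5}$$

**Lemma 2.1 :** For each bounded set $S\subset\mathbb R^n$ there is a $C>1$ such that, for all $z\in S$,

$$F_z(z+\lambda h(z))\le H_z(\lambda h(z))+\tfrac12C\lambda^2\|h(z)\|^2,\qquad\lambda\in[0,1]. \tag{2.6}$$

**Proof :** Let $R$ bound all the $\|\nabla_x\phi^j(z,y)\|$ with $z\in S$, $y\in\mathbf Y_j$. Then $0\ge\theta(z)\ge-R\|h(z)\|+\frac12\|h(z)\|^2$, so $\|h(z)\|\le2R$. Hence the segments $[z,z+h(z)]$, $z\in S$, lie in one ball. Let $C>1$ be a Lipschitz constant for all the $\nabla_x\phi^j(\cdot,y)$ on this ball. Expand each $\phi^j(\cdot,y)$ to first order at $z$, and maximize over $j$ and $y$. ■

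## 3. THE ALGORITHM

The following is Algorithm 3.2 of [Pol.3].

**Algorithm 3.1 (Polak–He) :**

*Parameters :* $\gamma>0$ and $\alpha,\beta\in(0,1)$.

*Data :* Any $x_0\in\mathbb R^n$. For $i=0,1,2,\dots$, perform the following steps.

*Step 1 :* Solve (2.4) at $z=x_i$.

*Step 2 :* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ for which

$$F_{x_i}(x_i+\lambda h(x_i))\le\alpha\lambda\theta(x_i). \tag{3.1}$$

*Step 3 :* Move to $x_{i+1}=x_i+\lambda_ih(x_i)$. ■

**Lemma 3.1 :** If (2.6) holds at $z=x_i$ with a constant $C>1$, then $\lambda_i$ is well defined and

$$F_{x_i}(x_{i+1})\le\frac{\alpha\beta}{C}\,\theta(x_i)\le0. \tag{3.2}$$

**Proof :** For $0<\lambda\le1/C$, (2.5) and (2.6) give $F_{x_i}(x_i+\lambda h(x_i))\le\lambda\theta(x_i)\le\alpha\lambda\theta(x_i)$. Hence $\lambda_i\ge\beta/C$, and (3.2) follows from (3.1). ■

By Lemma 2.1, the algorithm is therefore well defined, and $F_{x_i}(x_{i+1})\le0$ for all $i$. In particular, the successor of a feasible iterate is feasible.

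**Theorem 3.1 :** The function $\theta$ vanishes at every accumulation point of a sequence generated by Algorithm 3.1.

**Proof :** Suppose that $x_i\to\hat x$ along an index set $I$. As in [Pol.3], let $W=\psi$ if no iterate is feasible, and $W=\psi^0$ otherwise. In both cases, for all large $i$,

$$W(x_{i+1})-W(x_i)\le F_{x_i}(x_{i+1})\le0 .$$

Thus $W(x_i)$ is eventually monotone and has a convergent subsequence, so it converges, and $F_{x_i}(x_{i+1})\to0$. By Lemma 2.1, (3.2) holds with a single $C$ for all $i\in I$, whence $\theta(x_i)\to0$ along $I$. Now $\theta$ is an infimum of continuous functions of $z$, hence upper semi-continuous. Therefore $\theta(\hat x)\ge0$, and so $\theta(\hat x)=0$. ■

## 4. RATE OF CONVERGENCE AND STEERING

The following hypotheses are in force throughout this section.

**Assumption 4.1 :**

(i) There are constants $0<c<1<C$ such that, for all $x,h\in\mathbb R^n$, $j\in\mathbf M$ and $y\in\mathbf Y_j$,

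$$\tfrac12c\|h\|^2\le\phi^j(x+h,y)-\phi^j(x,y)-\langle\nabla_x\phi^j(x,y),h\rangle\le\tfrac12C\|h\|^2. \tag{4.1}$$

(ii) The function $\psi$ is negative at some point. ■

In [Pol.3], the Hessians of the $\phi^j(\cdot,y)$ are assumed to lie between $cI$ and $CI$, which implies (4.1) by Taylor's theorem. Maximizing over $j$ and $y$, we get

$$H_z(h)+\tfrac12c\|h\|^2\le F_z(z+h)\le H_z(h)+\tfrac12C\|h\|^2. \tag{4.2}$$

Also, the $\psi^j$ and $\psi$ are strongly convex with modulus $c$, so $\mathbf P$ has a unique solution $x^*$. The rates of Polak and He are expressed through the smallest cost multiplier $\underline\mu\triangleq\min\{\mu^0\mid\mu\in L(x^*)\}$, where

$$L(x^*)\triangleq\Big\{\mu\in\mathbb R_+^{m+1}\ \Big|\ \sum_{j=0}^m\mu^j=1,\ \ 0\in\sum_{j=0}^m\mu^j\partial\psi^j(x^*),\ \ \sum_{j=1}^m\mu^j\psi^j(x^*)=0\Big\}. \tag{4.3}$$

Here $\partial$ is the subdifferential, which for finite convex functions coincides with the generalized gradient. We use three standard rules for finite convex functions on $\mathbb R^n$ [Hir.1, Chapter VI]:

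- A point $x$ minimizes $f$ if and only if $0\in\partial f(x)$.
- For a finite sum with weights $t_k\ge0$, $\partial(\sum t_kf_k)=\sum t_k\partial f_k$.
- The subdifferential of a finite maximum is the convex hull of the subdifferentials of the active functions.

Finally, we define

$$a(x)\triangleq\psi^0(x)-\psi^0(x^*),\qquad E(x)\triangleq a_+(x)+\gamma\psi_+(x), \tag{4.4a}$$

$$\kappa\triangleq\alpha\beta c/C,\qquad r\triangleq\kappa\underline\mu\min\{1,\gamma\}, \tag{4.4b}$$

and, for $\nu\in[0,1]$, the Lagrangian $\ell_\nu\triangleq\nu a+(1-\nu)\psi$.

**Lemma 4.1 :** The number $\underline\mu$ is well defined and lies in $(0,1]$. Furthermore:

(i) For all $x\in\mathbb R^n$,

$$\ell_{\underline\mu}(x)\ge\tfrac12c\|x-x^*\|^2. \tag{4.5}$$

(ii) For each $\nu\in(0,\underline\mu)$ there is an $\bar x$ with $\ell_\nu(\bar x)<0$ and $\psi(\bar x)<0$.

**Proof :** Let $N$ be the set of $\nu\in[0,1]$ for which $\ell_\nu\ge0$ on $\mathbb R^n$. Since $\ell_\nu(x^*)=(1-\nu)\psi(x^*)\le0$, we have $\nu\in N$ if and only if

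$$(1-\nu)\psi(x^*)=0\quad\text{and}\quad0\in\nu\,\partial\psi^0(x^*)+(1-\nu)\,\partial\psi(x^*). \tag{4.6}$$

By the rule for a maximum, (4.6) says that the weight $1-\nu$ can be divided among the constraints with $\psi^j(x^*)=0$ so that the inclusion in (4.3) holds with $\mu^0=\nu$. Thus $N=\{\mu^0\mid\mu\in L(x^*)\}$. The same rule, applied to $\max\{a,\psi\}$ at its minimizer $x^*$, produces a $\nu$ satisfying (4.6). So $N$ is nonempty. It is closed by its definition, and $0\notin N$ by Assumption 4.1(ii). Hence $\underline\mu=\min N\in(0,1]$.

(i) The function $\ell_{\underline\mu}$ is strongly convex with modulus $c$, and attains its minimum value $0$ at $x^*$.

(ii) Since $\nu\notin N$, there is an $\bar x$ with $\ell_\nu(\bar x)<0\le\ell_{\underline\mu}(\bar x)$. The affine function $t\mapsto\ell_t(\bar x)$ is therefore increasing, and $\psi(\bar x)=\ell_0(\bar x)<0$. ■

The next lemma is the heart of the proof. It concerns the problem alone, not the algorithm.

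**Lemma 4.2 :** For each $\nu\in(0,\underline\mu)$ there is a $p>0$ such that, for all $z\in\mathbb R^n$,

$$\inf_{w\in\mathbb R^n}F_z(w)\le-d(z),\qquad\text{where}\quad d(z)\triangleq\min\{\,\nu E(z),\ \psi_+(z)+p\,\}. \tag{4.7}$$

**Proof :** Take $\bar x$ from Lemma 4.1(ii), and let $p=-\psi(\bar x)$. Given $z$, let $u=z$ if $a(z)<0$, and $u=x^*$ otherwise. Then

$$a(u)=\min\{a(z),0\},\qquad\psi(u)\le\psi_+(z).$$

The inequalities $\ell_\nu(\bar x)<0$ and $\ell_{\underline\mu}(u)\ge0$ give, respectively,

$$\nu a(\bar x)\le(1-\nu)p,\qquad-\nu a(u)\le-\underline\mu\,a(u)\le(1-\underline\mu)\psi(u)\le(1-\nu)\psi_+(z).$$

Adding them, and writing $P=\psi_+(z)+p$, we find that $a(\bar x)-a(u)\le(1/\nu-1)P$.

Now let $t=d(z)/P\in[0,1]$ and $w=(1-t)u+t\bar x$. By convexity,

$$\psi(w)-\psi_+(z)\le-tP=-d(z), \tag{4.8a}$$

$$\begin{aligned}a(w)-a(z)-\gamma\psi_+(z)&\le-E(z)+t\,[a(\bar x)-a(u)]\\&\le-E(z)+(1/\nu-1)\,d(z)\ \le\ -d(z),\end{aligned} \tag{4.8b}$$

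where the last step uses $d(z)\le\nu E(z)$. By (2.2), $F_z(w)\le-d(z)$. ■

From now on, $\{x_i\}$ is any sequence generated by Algorithm 3.1. None of the constants below depends on the sequence.

**Lemma 4.3 :** Let $\nu$ and $d$ be as in Lemma 4.2. Then, for all $i\ge0$,

$$\psi(x_{i+1})\le\psi_+(x_i)-\kappa d(x_i), \tag{4.9a}$$

$$a_+(x_{i+1})\le E(x_i)-\kappa d(x_i), \tag{4.9b}$$

$$\psi_+(x_{i+1})\le(1-r)\,\psi_+(x_i). \tag{4.9c}$$

**Proof :** For all $z$ and $h$, (2.5) and the left half of (4.2) give

$$\theta(z)\le H_z(ch)+\tfrac12c^2\|h\|^2\le c\,F_z(z+h). \tag{4.10}$$

By the right half of (4.2), Lemma 3.1 applies with the constant $C$ of Assumption 4.1. Hence

$$F_{x_i}(x_{i+1})\le\kappa\inf_wF_{x_i}(w)\le-\kappa d(x_i). \tag{4.11}$$

The second term in (2.2) yields (4.9a). The first yields $a(x_{i+1})\le E(x_i)-\kappa d(x_i)$, and (4.9b) follows because the right side is nonnegative. Finally, $d\ge\nu\min\{1,\gamma\}\psi_+$, so (4.9a) gives $\psi_+(x_{i+1})\le(1-\kappa\nu\min\{1,\gamma\})\psi_+(x_i)$. Letting $\nu\uparrow\underline\mu$, we obtain (4.9c). ■

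**Lemma 4.4 :** Let $\varepsilon\in(0,1)$, and let $p$ correspond to $\nu=\varepsilon\underline\mu$ in Lemma 4.2. Define

$$V\triangleq a_++K\psi_+,\qquad K\triangleq\frac{\gamma}{(1-\varepsilon)r}.$$

Then $V(x)\ge E(x)$ and $V(x)\ge\frac12c\|x-x^*\|^2$ for all $x$, and for all $i\ge0$,

$$V(x_{i+1})\le V(x_i)-\varepsilon r\min\{V(x_i),p\}. \tag{4.12}$$

**Proof :** Since $r\le\min\{1,\gamma\}$, we have $K\ge\max\{1,\gamma\}$. Hence $V\ge E$ and $V\ge\ell_{\underline\mu}$, and (4.5) gives the quadratic bound. Adding $K$ times (4.9c) to (4.9b), and using $\gamma-Kr=-\varepsilon rK$, we get

$$V(x_{i+1})\le V(x_i)-\kappa d(x_i)-\varepsilon rK\psi_+(x_i).$$

Here $\kappa d\ge\kappa\nu\min\{a_+,p\}\ge\varepsilon r\min\{a_+,p\}$. Since $\min\{a_+,p\}+K\psi_+\ge\min\{V,p\}$, (4.12) follows. ■

The rate constants of [Pol.3] are, for $\varepsilon\in(0,1)$,

$$\delta_1(\varepsilon)\triangleq\max\{0,\,1-\varepsilon\gamma\underline\mu\kappa\},\qquad\delta_2(\varepsilon)\triangleq1-\varepsilon\underline\mu\kappa,$$

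$$\delta_3(\varepsilon)\triangleq\max\{\delta_1(\varepsilon),\delta_2(\varepsilon)\}=1-\varepsilon r.$$

**Theorem 4.1 :** Under Assumption 4.1, the following statements hold for all sequences $\{x_i\}$ generated by Algorithm 3.1, with radii $\rho$ which do not depend on the sequence.

(i) $x_i\to x^*$.

(ii) For each $\varepsilon\in(0,1)$ there is a $\rho>0$ such that, whenever $x_i\in B(x^*,\rho)$,

$$\psi(x_{i+1})\le\delta_1(\varepsilon)\,\psi(x_i)\qquad\text{if }\psi(x_i)>0, \tag{4.13a}$$

$$\psi^0(x_{i+1})-\psi^0(x^*)\le\delta_2(\varepsilon)\,[\psi^0(x_i)-\psi^0(x^*)]\qquad\text{if }\psi(x_i)\le0. \tag{4.13b}$$

(iii) If $\gamma>C/(\underline\mu\alpha\beta c)$, there is a $\rho>0$ such that $x_{i+1}$ is feasible whenever $x_i\in B(x^*,\rho)$.

**Proof :** Fix $\varepsilon\in(0,1)$, and let $\nu$, $p$ and $V$ be as in Lemma 4.4.

(i) By (4.12), $V(x_i)$ decreases to a limit $v\ge0$ with $\min\{v,p\}=0$. Hence $v=0$, and $\frac12c\|x_i-x^*\|^2\le V(x_i)\to0$.

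(ii) Since $V$ is continuous and $V(x^*)=0$, there is a $\rho>0$ such that $V\le p$ on $B(x^*,\rho)$. On this ball $\nu E\le V\le p$, so $d=\nu E\ge\nu\gamma\psi_+$. For $x_i\in B(x^*,\rho)$, (4.9a) and (4.9b) therefore give

$$\psi(x_{i+1})\le(1-\varepsilon\gamma\underline\mu\kappa)\,\psi_+(x_i),\qquad a(x_{i+1})\le\delta_2(\varepsilon)E(x_i). \tag{4.14}$$

The first inequality implies (4.13a). The second implies (4.13b), since $E=a$ at feasible points.

(iii) Here $\gamma\underline\mu\kappa>1$. Apply the first inequality in (4.14) with $\varepsilon=1/(\gamma\underline\mu\kappa)$. ■

**Theorem 4.2 :** Under Assumption 4.1, for each $\varepsilon\in(0,1)$ there are $\rho_1\ge\rho_0>0$ with the following property. If a sequence generated by Algorithm 3.1 has $x_{i_0}\in B(x^*,\rho_0)$, then

$$\|x_i-x^*\|\le\rho_1\,\delta_3(\varepsilon)^{(i-i_0)/2},\qquad i\ge i_0. \tag{4.15}$$

**Proof :** Let $\rho_1=(2p/c)^{1/2}$, and choose $\rho_0\in(0,\rho_1]$ so that $V\le p$ on $B(x^*,\rho_0)$. By (4.12), for all $i\ge i_0$ we have $V(x_i)\le p$, and hence $V(x_{i+1})\le\delta_3(\varepsilon)V(x_i)$. Therefore $\frac12c\|x_i-x^*\|^2\le V(x_i)\le p\,\delta_3(\varepsilon)^{i-i_0}$. ■

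Since $x_i\to x^*$, we may let $\varepsilon\uparrow1$ in (4.14) and (4.15). This gives Corollaries 4.1 and 4.2 of [Pol.3].

**Corollary 4.1 :** Under Assumption 4.1, every sequence generated by Algorithm 3.1 satisfies $\limsup\|x_i-x^*\|^{1/i}\le(1-r)^{1/2}$. Furthermore:

(i) If no iterate is feasible, then $\limsup\psi(x_{i+1})/\psi(x_i)\le1-\gamma\underline\mu\kappa$.

(ii) If some iterate is feasible and none equals $x^*$, then $\limsup a(x_{i+1})/a(x_i)\le1-\underline\mu\kappa$. ■

**Remark 4.1 :** Inequality (4.9c) holds at every iteration, however far $x_i$ is from $x^*$. For $\gamma\le1$, it shows that (4.13a) is valid on all of $\mathbb R^n$, with $\varepsilon=1$. ■

## 5. CONCLUSION

Under Assumption 4.1, the convergence, rate and steering results of Polak and He all follow from two facts. Each step secures the fraction $\kappa$ of the largest possible decrease in $F_{x_i}$, and the trial point of Lemma 4.2 bounds that decrease from below. The algorithm enters Section 4 only through the first inequality in (4.11). The same proofs therefore apply to any method which satisfies that inequality with a fixed $\kappa\in(0,1)$.
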